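# Approximation Schemes for the Restricted Inverse Optimal Value Problem on Shortest Path under Weighted Sum Hamming Distance on Series-Parallel and Bounded-Treewidth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restricted inverse optimal value problem on shortest path, edge weights are adjusted within given bounds so that a prescribed $s$–$t$ path becomes a shortest path of prescribed length $D$. We study the weighted sum Hamming distance, under which each adjusted edge incurs a fixed charge. All data are integers written in binary. For $0<\varepsilon\le1$ and input length $N$, we compute a solution that meets every constraint exactly and costs at most $1+\varepsilon$ times the optimum. The running time is $N^{O(1/\varepsilon)}$ if the network is two-terminal series-parallel between $s$ and $t$, and $N^{O(\omega^8(\log N)/\varepsilon)}$ if it has treewidth $\omega$. The same bounds hold for the inverse shortest path problem and for minimum cost shortest path interdiction. The restricted problem has no fully polynomial scheme on two-terminal series-parallel networks unless P = NP, and no efficient polynomial scheme on networks of treewidth two unless FPT = W[1].

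## 1. Introduction

The inverse shortest path problem of Burton and Toint [1] asks for a cheapest change of edge weights that makes a given path shortest. The restricted inverse optimal value problem also prescribes the length of that path.

Let $G=(V,E)$ be a directed or undirected network whose underlying graph is connected. Parallel edges are allowed. Let $\mathcal P$ be the set of paths between two given vertices $s\ne t$, and let $P_0\in\mathcal P$. Each edge has an integer weight and bounds $0\le l(e)\le w(e)\le u(e)$, and an integer cost $c(e)>0$. Put $H(a,b)=1$ if $a\ne b$, and $H(a,a)=0$. For an integer $D\ge0$, the model under weighted sum Hamming distance is

$$
\textbf{(RIOVSP}_{SH}\textbf{)}\qquad
\begin{aligned}
\min\ &\sum_{e\in E}c(e)H(\tilde w(e),w(e))\\
\text{s.t. }&\tilde w(P)\ge D,\quad P\in\mathcal P,\\
&\tilde w(P_0)=D,\\
&l(e)\le\tilde w(e)\le u(e),\quad e\in E.
\end{aligned}
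$$

If $D$ is a free variable, we obtain the inverse shortest path problem **(ISP$_{SH}$)**. If the equation for $P_0$ is dropped and $l=w$, we obtain the minimum cost shortest path interdiction problem **(MCSPI$_{SH}$)**. The latter contains the length-bounded cut problem, because raising a weight to $D$ has the effect of deleting the edge.

Under the $l_1$ and $l_\infty$ norms the restricted problem is a linear program, and special algorithms for it appear in [3, 4, 5]. Zhang, Li and Guan [2] treated the bottleneck Hamming distance, in which the sum is replaced by a maximum. They solved that problem on trees in $O(n\log n)$ time and proposed series-parallel and block graphs for further study. Identifying the leaves of their tree gives a series-parallel instance of our constraints.

The application in [2] is bandwidth pricing. The cheapest route must cost exactly the traded price $D$, since any difference permits arbitrage. Hamming distances model a fixed charge for repricing a link. The bottleneck objective counts only the largest charge, so an optimal solution may reprice almost every link. The sum objective counts all the charges, and it is much harder.

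Already on trees, (MCSPI$_{SH}$) is NP-hard, although its unit cost case is polynomial [6]. In general graphs, length-bounded cut is NP-hard to approximate within $1.1377$ [7]. For bounded treewidth there are exact algorithms that are polynomial in the *value* of $D$ [8, 9]. Kolman [9] also gave an $O(\omega\sqrt{\log\omega})$-approximation for the unit cost vertex version. The related problem of destroying negative cycles is studied from the parameterized viewpoint in [10].

Rounding the weights would violate the equation that motivates the problem. Rounding the costs is enough for interdiction on two-terminal series-parallel networks, where a partial solution is described by a single distance. In the other cases a partial solution is described by several distances, and exponentially many distance vectors of equal cost may be incomparable. We show how to discard almost all of them without losing exactness.

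Throughout, $N$ is the binary input length and $0<\varepsilon\le1$. A $(1+\varepsilon)$-approximation either reports correctly that the instance is infeasible, or returns an exactly feasible vector of cost at most $1+\varepsilon$ times the optimum.

**Theorem 1.** *If the underlying graph of $G$ has treewidth $\omega$, then (RIOVSP$_{SH}$), (ISP$_{SH}$) and (MCSPI$_{SH}$) have deterministic $(1+\varepsilon)$-approximations running in time $N^{O(\omega^8(\log N)/\varepsilon)}$.*

**Theorem 2.** *If the underlying graph of $G$ is two-terminal series-parallel with terminals $s,t$, the three problems have deterministic $(1+\varepsilon)$-approximations running in time $N^{O(1/\varepsilon)}$.*

**Theorem 3.** *The following hold even for undirected networks with unit costs.*

1. *Unless P = NP, (RIOVSP$_{SH}$) on the networks of Theorem 2 has no $(1+\varepsilon)$-approximation running in time polynomial in $N$ and $1/\varepsilon$.*
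2. *Unless FPT = W[1], neither (RIOVSP$_{SH}$) nor (MCSPI$_{SH}$) on networks of treewidth two has a $(1+\varepsilon)$-approximation running in time $f(\varepsilon)N^{O(1)}$ with $f$ computable.*

For fixed $\varepsilon$, the time in Theorem 1 is quasi-polynomial even for polylogarithmic treewidth. To our knowledge, these are the first approximation schemes for (RIOVSP$_{SH}$) on series-parallel networks, and for length-bounded cut with binary lengths on networks of bounded treewidth.

Some restriction on $G$ is necessary. The hardness in [7] passes to (RIOVSP$_{SH}$) on complete graphs, and hence on block graphs: add all missing edges with fixed weight $D$, and let $P_0$ be the added edge $st$.

The main new tool is Lemma 5. It implies that a set of adjusted edges can be extended cheaply until a given distance reaches a value from a short list, and that this list does not depend on the set. Several other ingredients have precedents:

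- Lengthening a shortest path by a minimum cut goes back to Fulkerson and Harding [11].
- Our pruned families resemble approximate Pareto sets [12], except that all distances are dominated exactly.
- The colouring in Section 4 resembles colourings for bottomless rectangles [13].
- The second lower bound follows the idea used for two-dimensional knapsack in [14].

Section 2 establishes the properties common to the three problems. Sections 3 and 4 give the algorithms. Section 5 presents two examples that prove Theorem 3, and Section 6 concludes.

## 2. Properties of the problems

### 2.1. A common reformulation

Consider a network with $m$ edges, each carrying one arc or two opposite arcs. Every arc $a$ has integer lengths $x^0(a)\le x^1(a)$ of absolute value at most $U$, where $U\ge1$. For an edge set $S$, put

$$
x_S(a)=\begin{cases}x^1(a),&\text{the edge of }a\text{ is in }S,\\ x^0(a),&\text{otherwise,}\end{cases}
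\qquad \gamma_S(a)=x^1(a)-x_S(a).
$$

We call $\gamma_S(a)\in[0,2U]$ the *gain* of $a$. Paths are directed and simple.

The set $S$ is *feasible* if no directed cycle has negative $x_S$-length. Equivalently, there is a *potential* $\pi$ with $\pi(j)-\pi(i)\le x_S(a)$ for every arc $a=(i,j)$. The Bellman–Ford algorithm tests this and finds $\pi$. Supersets of feasible sets are feasible. Define

$$
\textbf{(NC)}\qquad \min\{c(S): S\text{ is feasible}\}.
$$

Given (RIOVSP$_{SH}$), put $U=1+D+\sum_e u(e)$. Add an edge $e_0$ of cost $1$ between $s$ and $t$. Give every edge two opposite arcs, with the following lengths.

| Arc | $x^0$ | $x^1$ |
|---|---|---|
| on $e\in P_0$, in the direction of $P_0$ | $w(e)$ | $u(e)$ |
| on $e\in P_0$, in the opposite direction | $-w(e)$ | $-l(e)$ |
| on $e\notin P_0$, traversable in $G$ | $w(e)$ | $u(e)$ |
| on $e\notin P_0$, not traversable in $G$ | $U$ | $U$ |
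| on $e_0$, from $s$ to $t$ | $D$ | $D$ |
| on $e_0$, from $t$ to $s$ | $-D$ | $-D$ |

For (MCSPI$_{SH}$), regard $P_0$ as empty. For (ISP$_{SH}$), omit $e_0$ and the term $D$ in $U$.

**Lemma 4.** *For each of the three problems, the edges changed by a feasible vector form a feasible set of (NC). Conversely, a feasible set $S$ yields in polynomial time a feasible vector of cost at most $c(S)$.*

*Proof.* Let $\tilde w$ be feasible, and let $S$ be its set of changed edges. For (ISP$_{SH}$), put $D=\tilde w(P_0)$. Let $\pi(i)$ be the minimum of $D$ and the $\tilde w$-distance from $s$ to $i$. Then $\pi(s)=0$, $\pi(t)=D$ and $0\le\pi\le U$. Along a traversable arc of $e$, the value of $\pi$ rises by at most $\tilde w(e)$, with equality along $P_0$. Hence $\pi$ is a potential for $x_S$.

Conversely, let $\pi$ be a potential for $x_S$. If $P_0$ traverses $e$ from $i$ to $j$, put $\tilde w(e)=\pi(j)-\pi(i)$. This lies in $[l(e),u(e)]$ and equals $w(e)$ when $e\notin S$. Off $P_0$, put $\tilde w(e)=u(e)$ for $e\in S$, and $\tilde w(e)=w(e)$ otherwise. Every $s$–$t$ path has length at least $\pi(t)-\pi(s)$, with equality for $P_0$ when it is prescribed. If $e_0$ is present, this difference equals $D$. ∎

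Adding $e_0$ raises the treewidth by at most one and preserves the hypothesis of Theorem 2. It therefore suffices to approximate (NC). From now on, $E$ denotes its edge set.

### 2.2. Balanced decompositions

Consider a rooted binary tree whose leaves are the edges of the network. For a node $v$, let $E_v$ be the set of edges below $v$. Let $B_v$ be the set of vertices incident to both $E_v$ and $E\setminus E_v$. We call the tree a *$(k,h)$-decomposition* if it has at most $h$ levels and $|B_v|\le k$ for all $v$. We always take $k\ge2$.

For treewidth $\omega$, such a tree with $k=O(\omega)$ and $h=O(\log N)$ can be found in time $2^{O(\omega)}N^{O(1)}$. Indeed, a tree decomposition of width at most $2\omega+1$ can be found in that time [15]. Any tree decomposition of width $\omega'$ can be made binary, with width at most $3\omega'+2$ and depth $O(\log|V|)$ [16]. Assign each edge to one bag containing its ends, and attach the edges of each bag by a balanced binary tree. Then split nodes with three children, remove empty branches and suppress nodes with one child. Every $B_v$ lies in a bag.

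A *triple at $v$* is $\alpha=(v,p,q)$, where $p,q\in B_v$ are distinct and $E_v$ contains a $p$–$q$ path. Let $d_S(\alpha)$ be the least $x_S$-length of such a path. For a budget $\beta\ge0$, define

$$
\operatorname{opt}(\alpha,\beta)=\max\{d_R(\alpha):R\subseteq E_v,\ c(R)\le\beta\}.
$$

### 2.3. A short list of path lengths

Given $S$, a function $y:E\to\mathbb Z_{\ge0}$ and a path $P$, let $y_g(P)$ be the sum of $y(e)$ over the edges $e$ whose arc on $P$ has gain greater than $g$.

**Lemma 5.** *Fix a network with a $(k,h)$-decomposition, a number $C>0$ and an integer $M\ge1$. There is a set $\Lambda(C,M)$ of integers with*

$$
|\Lambda(C,M)|\le(12k^3)^{1+(k+1)(M+2h)}\tag{1}
$$

*and the following property. For every $S$ with $c(S)\le C$, there is $y:E\to\mathbb Z_{\ge0}$ with*

$$
\sum_e c(e)y(e)\le4k^2hC\tag{2}
$$

*such that $x_S(P)$ is within $mg$ of a member of $\Lambda(C,M)$ whenever a number $g\ge0$ and a path $P$ satisfy:*

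*(a) under $x_S$, each subpath joining two interior vertices of $P$ is at most $g$ longer than any other path with the same ends;*

*(b) $y_g(P)\le M$.*

*Given the values $\operatorname{opt}$, the set $\Lambda(C,M)$ can be listed in time polynomial in $N$ and the bound (1).*

*Proof.* **Step 1: budgets.** Give the root the budget $C$. If $v'$ is a child of $v$, let $\beta_{v'}$ be the smallest of $\beta_v/4$, $\beta_v/2$ and $\beta_v$ that is at least $c(S\cap E_{v'})$. By induction this is well defined, and

$$
c(S\cap E_{v'})\le\beta_{v'}\le2c(S\cap E_{v'})+\beta_v/4.
$$

If the budgets on one level sum to $b$, those on the next sum to at most $2C+b/2$. Thus every level has total budget at most $4C$.

For each triple $\alpha$ at each node $v$, choose a set $R_\alpha$ attaining $\operatorname{opt}(\alpha,\beta_v)$. Let $y(e)$ be the number of triples $\alpha$ with $e\in R_\alpha$. There are at most $k^2$ triples at a node, which proves (2).

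**Step 2: segments.** Let $P$ and $g$ satisfy (a) and (b). A *$v$-segment* is a maximal nonempty subpath of $P$ with all its edges in $E_v$. It is *inner* if it contains neither the first nor the last arc of $P$. The ends of an inner $v$-segment $Q$ lie in $B_v$, so $Q$ determines a triple $\alpha$ at $v$.

Call an inner segment $Q$ *settled* if none of its arcs of gain greater than $g$ lies on an edge of $R_\alpha$. For a settled segment with $|Q|$ arcs,

$$
x_S(Q)-g\le d_S(\alpha)\le\operatorname{opt}(\alpha,\beta_v)\le x_{R_\alpha}(Q)\le x_S(Q)+g|Q|.\tag{3}
$$

The first inequality is (a). The second holds because $S\cap E_v$ is within the budget. The third holds because $Q$ is one of the paths defining $d_{R_\alpha}(\alpha)$. For the fourth, an arc is longer under $x_{R_\alpha}$ than under $x_S$ only if its edge lies in $R_\alpha$, and then only by its gain.

**Step 3: expansion.** Build an ordered tree of pairs $(v,Q)$, starting with the root and $P$. Stop at $(v,Q)$ if $Q$ is settled or $v$ is a leaf. Otherwise expand it by splitting $Q$ into segments of the two children $v_1,v_2$ of $v$. The splitting vertices are distinct members of $B_{v_1}$, so at most $k+1$ segments arise.

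Each level has at most two segments that are not inner. Distinct expanded pairs with inner segments determine distinct triples $\alpha$. For each such triple, $R_\alpha$ contains the edge of an arc of $P$ with gain greater than $g$. Hence there are at most $y_g(P)\le M$ such pairs. The new tree therefore has at most

$$
T=1+(k+1)(M+2h)
$$

nodes.

The segments at its leaves partition $P$. If $(v,Q)$ is such a leaf and $E_v$ is a single edge, give it the value $x_S(Q)$. Otherwise give it the value $\operatorname{opt}(\alpha,\beta_v)$. By (3), the sum $\lambda$ of these values satisfies $|x_S(P)-\lambda|\le mg$.

**Step 4: counting.** List the pairs $(v,Q)$ in preorder. For each, record:

- its number of children ($k+2$ choices);
- whether $v$ is a left or right child (2 choices);
- the ratio of $\beta_v$ to the budget of its parent (3 choices);
- if we stopped there, the arc and whether its edge lies in $S$ when $E_v$ is a single edge, and the ends of $Q$ in $B_v$ otherwise (at most $k^2$ choices).

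A record has at most $6k^2(k+2)\le12k^3$ possible values. Together with $C$, the list determines every node $v$ and budget $\beta_v$ involved. It therefore determines $\lambda$ without further knowledge of $S$ or $P$.

Let $\Lambda(C,M)$ consist of the sums determined by all well-formed lists of at most $T$ records. No such list is a proper prefix of another, so there are at most $(12k^3)^T$ of them. They can be enumerated directly. ∎

We surround the members of this set by grids of all scales:

$$
\Lambda^*(C,M)=\{\lambda+j2^i/m:\ \lambda\in\Lambda(C,M),\ i,j\in\mathbb Z,\ |j|\le6m^3,\ 1\le2^i\le2U\}.
$$

Its size is at most $N^{O(1)}$ times the bound (1).

## 3. Solve the problems on networks of bounded treewidth

Call $S\subseteq E_v$ *$v$-feasible* if $E_v$ has no negative cycle under $x_S$. We say that $S'$ *dominates* $S$ at $v$ if $d_{S'}(\alpha)\ge d_S(\alpha)$ for all triples at $v$.

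Fix $\eta>0$, a number $C>0$ and a triple $\alpha=(v,p,q)$. Let $S$ be $v$-feasible with $c(S)\le C$. Let $\pi$ give the $x_S$-distances from $p$ within $E_v$. For each arc $a=(i,j)$ of $E_v$ reachable from $p$, put

$$
r(a)=x_S(a)+\pi(i)-\pi(j)\ge0.
$$

For $g\in\{1,2,4,\dots\}$, let $A_g$ consist of the arcs with $r(a)<g$. An arc of $A_g$ has capacity equal to the cost of its edge if its gain is at least $g$. Otherwise its capacity is infinite.

Call $g$ *affordable* if $A_g$ has a $p$–$q$ cut of capacity at most $\eta C$. No $g>2U$ is affordable, since $A_g$ contains a shortest $p$–$q$ path. Let $g(S,\alpha)$ be the largest affordable value, and let $X(S,\alpha)$ be the edge set of a corresponding cut. If there is none, take $0$ and $\emptyset$. Both can be computed in polynomial time, and $c(X(S,\alpha))\le\eta C$. Define

$$
I(S,\alpha)=[\,d_S(\alpha),\ d_S(\alpha)+g(S,\alpha)\,].
$$

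**Lemma 6.** *Let $M=\lceil8k^2h/\eta\rceil$, and form $\Lambda^*(C,M)$ for the subnetwork $E_v$. Then*

1. *$d_{S\cup X(S,\alpha)}(\alpha)\ge d_S(\alpha)+g(S,\alpha)$;*
2. *$I(S,\alpha)$ contains a member of $\Lambda^*(C,M)$.*

*Proof.* Write $g_0=g(S,\alpha)$.

**(1)** We may assume $g_0>0$. A $p$–$q$ path $P$ in $E_v$ has $x_S$-length $d_S(\alpha)+r(P)$. It contains either an arc with $r(a)\ge g_0$, or a cut arc whose length rises by at least $g_0$.

**(2)** The value $g_1=\max\{1,2g_0\}$ is not affordable. Take $y$ from Lemma 5. In $A_{g_1}$, give each arc of finite capacity the auxiliary length $y(e)$ of its edge $e$. Give the other arcs auxiliary length zero.

Suppose the auxiliary distance from $p$ to $q$ exceeds $M$. For $i=0,\dots,M-1$, the vertices at auxiliary distance at most $i$ from $p$ define a $p$–$q$ cut of finite capacity. An arc on $e$ lies in at most $y(e)$ of these cuts. By (2), their total capacity is at most $8k^2hC\le M\eta C$. One of them makes $g_1$ affordable, a contradiction.

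Hence $A_{g_1}$ contains a $p$–$q$ path $P$ of auxiliary length at most $M$. By integrality, its arcs satisfy $r(a)\le g_1-1$. Put $g=m(g_1-1)\le2mg_0$. Then $r(P)\le g$, which gives condition (a) of Lemma 5 and $0\le x_S(P)-d_S(\alpha)\le g$. Every gain greater than $g$ is at least $g_1$, so (b) also holds. Thus some $\lambda\in\Lambda(C,M)$ satisfies

$$
|d_S(\alpha)-\lambda|\le(m+1)g\le4m^2g_0.
$$

If $g_0=0$, then $\lambda\in I(S,\alpha)$. Otherwise $I(S,\alpha)$ contains $\lambda+jg_0$ for an integer $j$ with $|j|\le4m^2$. This number belongs to $\Lambda^*(C,M)$. ∎

The algorithm does not need to know $\Lambda^*(C,M)$. A smallest set of points meeting given intervals is found greedily, by repeatedly choosing the least right endpoint of an interval not yet met. Lemma 6 bounds the size of that set.

---

**Algorithm 1**

**Input:** an instance of (NC), a $(k,h)$-decomposition and $\varepsilon$.

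1. If $E$ is infeasible, report this and stop. Put $\eta=\varepsilon/(4k^2h)$.
2. For each node $v$, from the leaves upwards, do the following.
   - (a) Let $\mathcal S$ consist of the $v$-feasible subsets of $E_v$ if $v$ is a leaf. Otherwise let it consist of the $v$-feasible unions $S_1\cup S_2$ with $S_1\in\mathcal L_{v_1}$ and $S_2\in\mathcal L_{v_2}$.
   - (b) Put $\mathcal L_v=\mathcal S\cap\{\emptyset\}$. Perform (c)–(e) for each nonempty class $\mathcal S_C=\{S\in\mathcal S:C/2<c(S)\le C\}$, where $C=1,2,4,\dots$.
   - (c) For each triple $\alpha$ at $v$, find a smallest set $Z_\alpha$ meeting all intervals $I(S,\alpha)$ with $S\in\mathcal S_C$.
   - (d) Give $S\in\mathcal S_C$ the *signature* $\big(\min(Z_\alpha\cap I(S,\alpha))\big)_\alpha$.
   - (e) For each signature that occurs, choose a cheapest $S$ with that signature, and insert $S\cup\bigcup_\alpha X(S,\alpha)$ into $\mathcal L_v$.
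3. Return a cheapest member of the list at the root.

---

**Proof of Theorem 1.** Every set in $\mathcal L_v$ is $v$-feasible, because it contains a $v$-feasible set.

*Pruning.* Let $S\in\mathcal S_C$, and let $S'$ be the set inserted for its signature. By Lemma 6(1), $d_{S'}(\alpha)$ is at least the $\alpha$-entry of the signature. This entry is at least $d_S(\alpha)$. Hence $S'$ dominates $S$, and

$$
c(S')\le c(S)+k^2\eta C\le\Big(1+\frac{\varepsilon}{2h}\Big)c(S).
$$

*Merging.* Let $S$ be $v$-feasible. For $i=1,2$, suppose that $S_i$ is $v_i$-feasible and dominates $S\cap E_{v_i}$. Consider a cycle in $E_v$ that uses both children, or a path in $E_v$ between vertices of $B_v$. It splits into pieces, each lying in one $E_{v_i}$ and having distinct ends in $B_{v_i}$.

Replace each piece by an $x_S$-shortest path in the same child. The resulting walk has $x_S$-length at most the original $x_{S_1\cup S_2}$-length. Since $S$ is $v$-feasible, it follows that $S_1\cup S_2$ is $v$-feasible and dominates $S$.

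By induction, if the subtree at $v$ has $j$ levels, every $v$-feasible $S$ is dominated by a member of $\mathcal L_v$ of cost at most $(1+\varepsilon/(2h))^jc(S)$. At the root this factor is at most $e^{\varepsilon/2}\le1+\varepsilon$.

*Running time.* We have $M=O(k^4h^2/\varepsilon)$. By Lemma 6(2) and (1),

$$
|Z_\alpha|\le N^{O(1)}2^{O(k^5(\log k)h^2/\varepsilon)}.
$$

There are $O(N)$ cost classes, and a signature has at most $k^2$ entries. Since $k=O(\omega)$ and $h=O(\log N)$, every list has size $N^{O(\omega^8(\log N)/\varepsilon)}$. The work is polynomial in $N$ and the list sizes. Lemma 4 completes the proof. ∎

## 4. Solve the problems on series-parallel networks

Algorithm 1 buys additional edges on each of $h$ levels, which causes the extra logarithm in the exponent. On a series-parallel network, one additional set for each direction serves all levels.

A *two-terminal series-parallel graph* is built from single edges, each with a source and a sink. Series composition identifies the sink of one graph with the source of another. Parallel composition identifies the two sources and the two sinks. Fix such a construction, and call the graphs occurring in it *components*. A component $F$ has $|F|$ edges. If it is not a single edge, its two parts are $F_1$ and $F_2$.

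The *forward* arc of an edge leads from its source to its sink. These arcs form an acyclic *forward network*. The opposite arcs form the *backward network*. We also fix a $(k,h)$-decomposition with $k=O(1)$ and $h=O(\log N)$. It is used only through Lemma 5.

Let $f_S(F)$ be the least $x_S$-length of a forward source–sink path in $F$. Call numbers $z(F)$ *supported by* an edge set $Y$ if

$$
z(F)\le\begin{cases}
x_Y(a),&F\text{ is an edge with forward arc }a,\\
z(F_1)+z(F_2),&F\text{ is a series composition},\\
\min\{z(F_1),z(F_2)\},&F\text{ is a parallel composition}.
\end{cases}\tag{4}
$$

**Lemma 7.** *Form $\Lambda^*(C,M)$ for the forward network, and let $c(S)\le C$. There are a set $X$ with $c(X)\le4k^2hC/M$ and numbers $z(F)\in\Lambda^*(C,M)$, supported by $S\cup X$, such that $z(F)\ge f_S(F)$ for every component $F$.*

*Proof.* Take $y$ from Lemma 5, and write $\gamma(e)$ for the gain of the forward arc of $e$. For a part $F_i$ of a parallel composition $F$, define its *excess* $\rho(F_i)=f_S(F_i)-f_S(F)\ge0$.

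**Step 1: ranked gains.** Define a sequence $g_1(F)\ge\dots\ge g_M(F)\ge0$ for each component.

- For an edge $e$, put $g_j=\gamma(e)$ if $j\le y(e)$, and $g_j=0$ otherwise.
- For a series composition, take the $M$ largest of the $2M$ terms of its parts.
- For a parallel composition, put $g_j(F)=\min_i\max\{\rho(F_i),g_j(F_i)\}$.

We claim that if $g_j(F)\le g$, then $F$ has a forward source–sink path $P$ with $y_g(P)<j$ that chooses a part of excess at most $g$ at every parallel composition it traverses within $F$.

For an edge the claim is immediate. For a parallel composition, use the part attaining the minimum and apply induction. For a series composition, let $n_i$ be the number of terms greater than $g$ in the sequence of $F_i$. Then $n_1+n_2<j$ and $g_{n_i+1}(F_i)\le g$. Concatenating the two paths given by induction proves the claim.

Apply the claim with $j=M$ and $g=g_M(F)$. The difference $x_S(P)-f_S(F)$ is the sum of the chosen excesses, so it is at most $mg$. A forward path can leave $F$ only at its source or sink, and can enter it only at its source. By acyclicity, every forward path between interior vertices of $P$ therefore stays in $F$. Substituting it into $P$ gives another source–sink path of $F$.

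Thus $P$ satisfies (a) and (b) of Lemma 5 with $mg$ in place of $g$. Consequently, some $\lambda_F\in\Lambda(C,M)$ satisfies

$$
|f_S(F)-\lambda_F|\le2m^2g_M(F).\tag{5}
$$

**Step 2: one additional set.** We colour the $M$ positions of each sequence bijectively with $M$ colours, working downwards from an arbitrary colouring for the whole network.

Both parts of a parallel composition inherit its colouring. In a series composition, each term came from a distinct position in one of the parts, and that position inherits its colour. The remaining positions of each part receive the colours not yet used in that part.

For a colour $\kappa$, let $X_\kappa$ consist of the edges $e$ in whose sequence $\kappa$ occupies a position $j\le y(e)$. An edge lies in at most $y(e)$ of these sets. By (2), some $X=X_\kappa$ costs at most $4k^2hC/M$.

Define $\psi(e)=\gamma(e)$ for $e\in X$, and $\psi(e)=0$ for the other edges. Extend $\psi$ to all components by

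$$
\psi(F)=\max_i\psi(F_i)\quad\text{(series)},\qquad
\psi(F)=\min_i\max\{\rho(F_i),\psi(F_i)\}\quad\text{(parallel)}.
$$

If $\kappa$ occupies position $j$ at $F$, then $\psi(F)\ge g_j(F)$. For an edge this follows from the definition of $X$. For a series composition, the same term has colour $\kappa$ in one part. For a parallel composition, $\kappa$ occupies position $j$ in both parts. So the inequality follows by induction.

Also, one part of each parallel composition has excess zero, so $\psi$ never exceeds the largest gain. Thus $\psi(F)$ is an integer with

$$
g_M(F)\le\psi(F)\le2U.\tag{6}
$$

**Step 3: choosing the numbers.** Choose $z(F)\in\Lambda^*(C,M)$ so that

$$
\Big(1-\frac{|F|}{m}\Big)\psi(F)\ \le\ z(F)-f_S(F)\ \le\ \Big(1-\frac{|F|-1}{m}\Big)\psi(F).\tag{7}
$$

If $\psi(F)=0$, then (5) and (6) allow $z(F)=\lambda_F$. Otherwise let $2^i\le\psi(F)<2^{i+1}$. The admissible interval for $z(F)$ has length at least $2^i/m$. It lies within $(2m^2+1)\psi(F)\le6m^22^i$ of $\lambda_F$. Hence it contains a member of $\Lambda^*(C,M)$.

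By (7), $z(F)\ge f_S(F)$. It remains to verify (4). For an edge, $z(F)\le f_S(F)+\psi(F)=x_{S\cup X}(a)$. For a composition, put $\theta=1-(|F|-1)/m$. Since $|F_i|\le|F|-1$, we have

$$
z(F_i)\ge f_S(F_i)+\theta\psi(F_i),\qquad z(F)\le f_S(F)+\theta\psi(F).
$$

In the series case, adding the bounds for the two parts gives (4). In the parallel case, both parts satisfy

$$
z(F_i)\ge f_S(F)+\rho(F_i)+\theta\psi(F_i)\ge f_S(F)+\theta\psi(F)\ge z(F).\qquad∎
$$

The lemma applies equally to the backward network. We mark the corresponding quantities with primes.

A *labelling* assigns to every component a pair $(z(F),z'(F))$ with $z(F)+z'(F)\ge0$, such that both $z$ and $z'$ are supported by $E$. An edge is *paid* if one of its two labels exceeds the length $x^0$ of the corresponding arc. Both $z$ and $z'$ are then supported by the set $Y$ of paid edges. The cost of the labelling is $c(Y)$.

**Lemma 8.** *The paid edges of a labelling form a feasible set.*

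*Proof.* We show that every number in the nonempty interval $[-z'(F),z(F)]$ is the sink-minus-source difference of some potential for $x_Y$ on $F$. For an edge this follows from (4). For a series composition, the interval lies in the sum of the intervals of its parts. For a parallel composition, it lies in their intersection. In both cases the potentials given by induction can be translated to agree on the shared vertices. ∎

---

**Algorithm 2**

**Input:** a two-terminal series-parallel instance of (NC) and $\varepsilon$.

1. If $E$ is infeasible, report this and stop. If $\emptyset$ is feasible, return it. Put $\delta=\varepsilon/3$.
2. Find the bottleneck optimum: the least edge cost $B$ for which $\{e:c(e)\le B\}$ is feasible.
3. On each edge with $c(e)>mB$, replace $x^1$ by $x^0$ and the cost by $B$. Then replace every cost $c(e)$ by $\lceil mc(e)/(\delta B)\rceil$.
4. Put $M=\lceil8k^2h/\delta\rceil$. With the new costs, list $Z=\bigcup_{C=1}^{c(E)}\Lambda^*(C,M)$ for the forward network, and likewise $Z'$ for the backward network.
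5. Find a cheapest labelling with labels in $Z\times Z'$, and return its paid edges.

---

**Proof of Theorem 2.** The output is feasible by Lemma 8.

*Cost.* Let $S$ be an optimal set for the original costs, with value $\mathrm{OPT}$. Then $B\le\mathrm{OPT}\le mB$. Hence $S$ contains none of the edges whose lengths change in step 3, and it remains feasible. Those edges are never paid.

Let $C$ be the new cost of $S$, and apply Lemma 7 in both directions. Feasibility of $S$ gives $f_S(F)+f'_S(F)\ge0$ for every $F$. The resulting numbers therefore form a labelling. Its paid edges lie in $S\cup X\cup X'$, so its new cost is at most $C+8k^2hC/M\le(1+\delta)C$. The original cost of the output is thus at most

$$
\frac{\delta B}{m}(1+\delta)C\le(1+\delta)(\mathrm{OPT}+\delta B)\le(1+\delta)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.
$$

*Running time.* The new costs are integers of size $O(m^2/\varepsilon)$. Step 4 needs the values $\operatorname{opt}(\alpha,\beta)$. An acyclic digraph with one source and one sink is two-terminal series-parallel exactly when it contains no subdivided directed Wheatstone bridge. A construction can then be found in polynomial time [17]. Hence, for $\alpha=(v,p,q)$, the union of the forward $p$–$q$ paths in $E_v$ is two-terminal series-parallel.

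On this union we compute $\operatorname{opt}$ for all integer budgets up to $c(E)$ by recursion. At a composition, maximize over the divisions of the budget, taking the sum of the two values in the series case and their minimum in the parallel case. Fractional budgets are rounded down. The backward network is treated in the same way.

Since $k=O(1)$ and $M=O((\log N)/\varepsilon)$, Lemma 5 lists $Z$ and $Z'$ in time $N^{O(1/\varepsilon)}$. For step 5, store for every component and label the least cost of a labelling of that component. Each entry is a minimum over pairs of labels for the two parts. This takes $O(m|Z|^3|Z'|^3)$ arithmetic operations. Lemma 4 completes the proof. ∎

## 5. Two examples that limit the running time

**Example 1 (proof of Theorem 3(1)).** Take a Subset Sum instance with positive integers $b_1,\dots,b_r$ and target $b$. Join $r$ pairs of parallel edges $e_i,e'_i$ in series. Give them unit costs and

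$$
(l,w,u)(e_i)=(b_i,2b_i,2b_i),\qquad (l,w,u)(e'_i)=(b_i,b_i,2b_i).
$$

Let $P_0=e_1\cdots e_r$ and $D=b+\sum_ib_i$.

The path $P_0$ is shortest exactly when $\tilde w(e_i)\le\tilde w(e'_i)$ for all $i$. Thus every pair needs a change. Changing only $e_i$ forces $\tilde w(e_i)=b_i$, and changing only $e'_i$ leaves $\tilde w(e_i)=2b_i$. Both choices are possible.

A solution of cost $r$ therefore exists exactly when some of the $b_i$ sum to $b$. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(r+1)$ decides this NP-complete question. ∎

**Example 2 (proof of Theorem 3(2)).** Deciding whether exactly $K$ of $r$ given integers sum to a target is W[1]-hard with parameter $K$ [18]. Multiplying each integer by $K$ and subtracting the target makes the target zero. Call the resulting integers $b_1,\dots,b_r$. Put $A=1+\max_j|b_j|$ and $L=5KA$.

Build a ladder from two rails $p_0\cdots p_r$ and $q_0\cdots q_r$, with $p_0=q_0=s$ and $p_r=q_r=t$. The rail edges have $l=w=0$ and

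$$
u(p_{j-1}p_j)=L+b_j,\qquad u(q_{j-1}q_j)=L-b_j.
$$

Each rung $p_jq_j$, $0<j<r$, has fixed weight $2KA$. All costs are one, $D=KL$, and $P_0$ is the first rail. The graph is outerplanar, so its treewidth is at most two.

Suppose $K$ of the integers sum to zero. At their positions, raise both rail edges to their upper bounds. Label each vertex by its distance from $s$ along its own rail. Both rails give $t$ the label $D$, and the labels at the ends of a rung differ by at most $2KA$. Hence every $s$–$t$ path has length at least $D$. This solves both problems at cost $2K$.

Conversely, suppose either problem has a solution of cost at most $2K$. Note that

$$
(K-1)(L+A)+4KA<KL.\tag{8}
$$

Each rail therefore has at least $K$ changed edges, and hence exactly $K$.

If the changed positions differ, some position is changed only on the first rail. Follow that rail, but bypass this edge through the other rail, using at most two rungs. By (8), this path is shorter than $D$. So both rails are changed at the same set $J$ of positions.

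Their lengths give $\sum_{j\in J}b_j\ge0$ and $-\sum_{j\in J}b_j\ge0$, so this sum is zero. Taking $\varepsilon=1/(2K+1)$ now proves the assertion. ∎

## 6. Conclusion and further research

Under weighted sum Hamming distance, the restricted inverse optimal value problem has a polynomial approximation scheme on two-terminal series-parallel networks. It has no fully polynomial scheme there unless P = NP. On networks of bounded or polylogarithmic treewidth it has a quasi-polynomial scheme. Both schemes meet the prescribed route, value and bounds exactly, and both apply to the inverse shortest path and interdiction problems. Their exponents are large, and we make no claim about practical performance.

We have not obtained a polynomial scheme for every fixed treewidth. For fixed $k$ and $\eta$, the list in Lemma 6 already has polynomial size, so the remaining difficulty is the accumulation of additional cost over the levels of the decomposition. It would also be useful to know whether Theorem 2 can be improved to time $f(\varepsilon)N^{O(1)}$, and whether Lemma 5 has an analogue for maximum flow values.
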